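# A short proof of the logarithmic ratios for minimum cost node-connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** A graph is $k$-$T$-connected if it has $k$ internally disjoint paths from each node of $T$ to every other node of $T$. We consider the problem of raising this connectivity from $k$ to $k+1$ by a cheapest set of candidate edges, all of which have both ends in $T$. For $|T|>k$, Nutov (2018) obtained ratio $O\big(1+\ln\frac{|T|}{|T|-k}\big)$. When $T$ is the set of all $n$ nodes, he obtained ratios $H(\mu)+\frac32$ for directed graphs and $2H(\mu)+1$ for undirected graphs. Here $H$ denotes the harmonic number and $\mu=\lfloor n/(\lceil (n-k)/2\rceil+1)\rfloor$.

We derive all three bounds from one algorithm with a short, self-contained analysis. For $n\ge k+2$ the analysis gives $1+H(\mu+1)$ and $2H(\mu+1)$ in place of the last two bounds. These values equal Nutov's for $\mu=1$ and are smaller for $\mu\ge2$.

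**Keywords** node-connectivity augmentation · biset family · primal-dual method · greedy algorithm

## 1 Introduction

### 1.1 Problems and results

Graphs may be directed or undirected, and parallel edges count as different paths. Write $\kappa_G(s,t)$ for the largest size of a collection of internally disjoint $st$-paths in $G=(V,E)$. Call $G$ **$k$-$T$-connected** if $\kappa_G(s,t)\ge k$ for every two distinct terminals $s,t\in T$. In both problems below the input includes a set $\hat E$ of candidate edges with nonnegative costs. We assume that $\hat E$ itself is a feasible solution.

> **$k$-$T$-Connectivity Augmentation**
> The graph $G$ is $k$-$T$-connected and every candidate edge joins two terminals. Find a cheapest $J\subseteq\hat E$ for which $G\cup J$ is $(k+1)$-$T$-connected.

> **$k$-Connectivity Augmentation**
> The same problem with $T=V$.

The main results of Nutov [10] are approximation ratios for these two problems. We reprove them in the following slightly stronger form.

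**Theorem 1** *If $|T|>k$, then $k$-$T$-Connectivity Augmentation, with candidate edges on $T$, admits ratio $4+2\ln\frac{|T|}{|T|-k}$ for directed graphs and twice this ratio for undirected graphs.*

Let $n=|V|$, let $H(m)=\sum_{i=1}^m 1/i$, and put
$$\mu=\left\lfloor\frac{n}{\lceil (n-k)/2\rceil+1}\right\rfloor .$$

**Theorem 2** *If $n\ge k+2$, then $k$-Connectivity Augmentation admits ratio*

(i) *$1+H(\mu+1)\le H(\mu)+\frac32$ for directed graphs;*

(ii) *$2H(\mu+1)\le 2H(\mu)+1$ for undirected graphs.*

The right-hand sides are the ratios of [10]. Every simple $(k+1)$-connected graph satisfies $n\ge k+2$.

| range | directed, [10] | directed, here | undirected, [10] | undirected, here |
|---|---|---|---|---|
| $\mu=1$ | $5/2$ | $5/2$ | $3$ | $3$ |
| $n\ge 3k-5$ (so $\mu\le2$) | $3$ | $17/6$ | $4$ | $11/3$ |
| $n\ge 2k-3$ (so $\mu\le3$) | $10/3$ | $37/12$ | $14/3$ | $25/6$ |

**Table 1** Ratios for $k$-Connectivity Augmentation with $n\ge k+2$.

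As in [9,10], a primal-dual stage reduces the number of *cores*, the minimal cuts that still have to be covered, and a greedy stage follows. The proof becomes shorter for two reasons.

- **The greedy stage eliminates colours of cores instead of single cores.** Any cores whose far sides are pairwise disjoint may share a colour. Theorems 1 and 2(i) then follow by counting colours. For Theorem 2(ii) we stop the same procedure one round early. This replaces three separate arguments of [10]: a second primal-dual run with a hitting-set estimate, a comparison of two orders of covering, and an analysis of undirected instances with one or two small cores.
- **The primal-dual stage is analysed by one maximal counterexample.** We need neither the auxiliary intersecting family nor the reverse-delete witnesses of [9,10]. The same argument supplies the exact algorithm for intersecting families that the greedy stage calls.

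Menger's theorem and maximum flow are the only outside tools. The paper [10] also contains an independent result on rooted augmentation with $k=2$, which we do not treat.

Section 2 translates the problems into biset covering and describes the two stages. Sections 3 and 4 derive the ratios, and Section 5 analyses the primal-dual stage.

### 1.2 Earlier and related work

The description of node cuts by pairs of sets is due to Frank and Jordán [5]. Uncrossing small cuts goes back to Jordán [7]. Kortsarz and Nutov [8] covered the cuts that contain a single core. Fakcharoenphol and Laekhanukit [3] observed that different cores use different edges for this purpose, and obtained a harmonic bound in the number of cores. Our greedy stage is their argument applied to colours. The auxiliary pairs in its proof come from [9], and the disjointness of the far sides of large cores is observed in [10].

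The statement of Theorem 5 below and its dual growth phase are due to Nutov [9], with a second proof in [10]. The pruning rule we use comes from the two-phase greedy algorithms for rooted connectivity; see Fulkerson [6] and Frank [4].

Belgi and Nutov [1] recently obtained the uniform ratios $13/4$ and $17/3$ for directed and undirected $k$-Connectivity Augmentation. Their algorithm also starts from Theorem 5 and adds further covering stages. Their ratios are better than those of Theorem 2 for $\mu\ge4$ and $\mu\ge9$, respectively, and are worse for smaller $\mu$. Their covering theorem requires every cut to have exactly $k$ boundary nodes, which fails for the family behind Theorem 1. In [2] they obtain constant ratios for the $k$-connected subgraph problem by LP rounding. Better ratios for undirected graphs with small $k$ are listed in [10].

## 2 Preliminaries on biset families

**Definition 1** A **biset** on $V$ is a pair $\mathbb A=(A,A^+)$ with $A\subseteq A^+\subseteq V$. It has **inner part** $A$, **boundary** $\partial\mathbb A=A^+\setminus A$, **co-set** $A^*=V\setminus A^+$, and **co-biset** $\mathbb A^*=(A^*,V\setminus A)$. Intersection, union and inclusion are taken in both coordinates. Two bisets **intersect** if their inner parts meet, and **cross** if their co-sets meet as well.

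Thus $\mathbb A\subseteq\mathbb B$ means $A\subseteq B$ and $B^*\subseteq A^*$. For a family $\mathcal F$ put $\mathcal F^*=\{\mathbb A^*:\mathbb A\in\mathcal F\}$. Call $\mathcal F$ **symmetric** if $\mathcal F^*=\mathcal F$.

**Definition 2** A directed edge $uv$ **covers** $\mathbb A$ if $u\in A$ and $v\in A^*$. An undirected edge covers $\mathbb A$ if one of its orientations does. The edges of $J$ that cover $\mathbb A$ form the set $\delta_J(\mathbb A)$. The **residual family** $\mathcal F^J$ consists of the members of $\mathcal F$ with $\delta_J(\mathbb A)=\emptyset$. A **core** of a family is an inclusion-minimal member.

Edges are directed unless stated otherwise. The next fact is immediate from the definitions.

**Fact 1** *An edge that covers $\mathbb A\cap\mathbb B$ or $\mathbb A\cup\mathbb B$ covers $\mathbb A$ or $\mathbb B$. If it covers both $\mathbb A\cap\mathbb B$ and $\mathbb A\cup\mathbb B$, it covers both $\mathbb A$ and $\mathbb B$.*

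**Definition 3** Let $\mathcal F$ be a biset family on $n$ nodes. It is

- **intersecting** (**crossing**) if it contains the intersection and the union of any two members that intersect (cross);
- **$k$-crossing** if it is crossing and any intersecting members $\mathbb A,\mathbb B$ satisfy $\mathbb A\cap\mathbb B\in\mathcal F$ when $|A\cup B|\le n-k$, and $\mathbb A\cup\mathbb B\in\mathcal F$ when $|A\cup B|\le n-k-1$;
- **$q$-semi-intersecting** if all inner parts have size at most $q$ and any intersecting members $\mathbb A,\mathbb B$ satisfy $\mathbb A\cap\mathbb B\in\mathcal F$, and also $\mathbb A\cup\mathbb B\in\mathcal F$ when $|A\cup B|\le q$.

By Fact 1, each of these properties passes to residual families. Since $uv$ covers $\mathbb A$ exactly when $vu$ covers $\mathbb A^*$, each also passes from $\mathcal F^*$ to $(\mathcal F^J)^*$.

> **Biset-Family Edge-Cover**
> Given a family $\mathcal F$ and an edge set $\hat E$ that covers it, with costs $c\ge0$, find a cheapest $J\subseteq\hat E$ with $\mathcal F^J=\emptyset$.

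In particular, all members have nonempty inner part and nonempty co-set. Let
$$\tau(\mathcal F)=\min\Big\{\sum_{e\in\hat E}c_ex_e:\ x\ge0,\ \sum_{e\in\delta_{\hat E}(\mathbb A)}x_e\ge1\ \text{ for all }\mathbb A\in\mathcal F\Big\}.$$
The problem has **LP-ratio** $\rho$ if a cover of cost at most $\rho\,\tau(\mathcal F)$ can be found in polynomial time.

As in [9,10], a crossing family is accessed through an oracle. Given a set $I$ of ordered pairs and a pair $uv$, the oracle returns the least and the greatest member of $\mathcal F^I$ covered by $uv$, or reports that no member is covered. The two extreme members exist because all members covered by $uv$ cross. Trying all pairs $uv$ finds the cores of $\mathcal F^I$ and of $(\mathcal F^I)^*$, and shows that each of these families has at most $n^2$ cores.

We now express the graph problems in this form. If $G$ is undirected, replace each of its edges by two opposite ones. Put $\psi(\mathbb A)=|\partial\mathbb A|+|\delta_E(\mathbb A)|$. Menger's theorem states that
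$$\kappa_G(s,t)=\min\{\psi(\mathbb A):s\in A,\ t\in A^*\}.$$
Call $\mathbb A$ **tight** if $\psi(\mathbb A)=k$ and both $A$ and $A^*$ meet $T$. Candidate edges join terminals, so $J$ is feasible exactly when it covers the following family on the groundset $T$:
$$\mathcal T=\{(A\cap T,A^+\cap T):\mathbb A\text{ is tight}\}.$$
A maximum flow in $G\cup I$ answers an oracle query. The next lemma is standard.

**Lemma 2** *Both $\mathcal T$ and $\mathcal T^*$ are $k$-crossing. If $T=V$ and $n\ge k+2$, then $J$ is feasible exactly when it covers $\mathcal T^E$, whose members all have boundary size $k$. If $G$ is undirected, $\mathcal T$ and $\mathcal T^E$ are symmetric.*

*Proof* Boundary size is modular, so $\psi$ is submodular by Fact 1. Let $\mathbb A,\mathbb B$ be tight with a terminal in $A\cap B$, and put $\mathbb U=\mathbb A\cup\mathbb B$. Menger's theorem gives $\psi(\mathbb A\cap\mathbb B)\ge k$.

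Suppose that $U^*$ meets $T$ or that $|U\cap T|\le|T|-k$. Then $\psi(\mathbb U)\ge k$. This follows from Menger's theorem if $U^*$ meets $T$, and otherwise $\partial\mathbb U$ contains at least $k$ terminals. Submodularity forces $\psi(\mathbb A\cap\mathbb B)=\psi(\mathbb U)=k$. So $\mathbb A\cap\mathbb B$ is tight, and $\mathbb U$ is tight if $U^*$ meets $T$. The last condition is automatic when $|U\cap T|\le|T|-k-1$, since $|\partial\mathbb U|\le k$. Hence $\mathcal T$ is $k$-crossing. Reversing the edges of $G$ turns $\mathcal T$ into $\mathcal T^*$, which gives the claims on $\mathcal T^*$ and on symmetry.

Now let $T=V$ and $n\ge k+2$. A feasible $J$ covers $\mathcal T^E\subseteq\mathcal T$, and members of $\mathcal T^E$ have $|\partial\mathbb A|=\psi(\mathbb A)=k$. If $J$ is infeasible, take $\mathbb A\in\mathcal T^J$ with $|\delta_E(\mathbb A)|$ minimum. Suppose that an edge of $E$ covers $\mathbb A$. Then $|\partial\mathbb A|\le k-1$, so $A$ or $A^*$ has at least two nodes. Moving the end of the edge on that side into the boundary does not increase $\psi$. It gives a member of $\mathcal T^J$ with fewer covering edges, a contradiction. So $J$ leaves the member $\mathbb A$ of $\mathcal T^E$ uncovered. $\square$

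It therefore suffices to prove the following two theorems, in which $n$ is the size of the groundset.

**Theorem 3 (Implies Theorem 1)** *If $\mathcal F$ and $\mathcal F^*$ are $k$-crossing and $n>k$, then Biset-Family Edge-Cover has LP-ratio $4+2\ln\frac n{n-k}$ for directed edges and twice this ratio for undirected edges.*

**Theorem 4 (Implies Theorem 2)** *Suppose in addition that $n\ge k+2$ and that $|\partial\mathbb A|\ge k$ for all $\mathbb A\in\mathcal F$. Then the LP-ratio is $1+H(\mu+1)$ for directed edges. It is $2H(\mu+1)$ for undirected edges if $\mathcal F$ is symmetric.*

These correspond to Theorems 4 and 5 of [10], whose proof of the undirected bound also assumes symmetry.

The first stage of the algorithm is given by the next theorem, which we prove in Section 5.

**Theorem 5 ([9])** *Let $\mathcal S$ be $q$-semi-intersecting, and suppose that cores of its residual families can be found in polynomial time. Then one can find in polynomial time a set $J\subseteq\hat E$ such that $c(J)\le\tau(\mathcal S)$ and $\mathcal S^J$ has at most $n/(q+1)$ cores.*

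An intersecting family is $n$-semi-intersecting. For $q=n$ no core remains, so Theorem 5 covers an intersecting family at cost at most its LP value.

For the second stage, call a colouring of the cores **valid** if distinct cores of the same colour have disjoint co-sets.

**Theorem 6** *Let $\mathcal F$ be a crossing family with a given valid colouring of its cores by $m$ colours, some possibly unused, and let $0\le t\le m$. One can find in polynomial time a set $J\subseteq\hat E$ with*
$$c(J)\le\big(H(m)-H(t)\big)\,\tau(\mathcal F)$$
*and a set $R$ of $t$ colours such that every member of $\mathcal F^J$ contains a core of $\mathcal F$ with colour in $R$. In particular, $J$ covers $\mathcal F$ if $t=0$.*

*Proof* Throughout, "core" refers to the initial family $\mathcal F$. Say that a member *has colour $i$* if it contains a core of colour $i$. We maintain $J$ and $R$ so that every member of $\mathcal F^J$ has a colour in $R$. Initially $J$ is empty and $R$ consists of all $m$ colours. For $i\in R$, let $\mathcal G_i$ be the family of members of $\mathcal F^J$ whose only colour in $R$ is $i$.

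First, $\mathcal G_i$ can be covered at cost at most $\tau(\mathcal G_i)$. A member that contains a core $\mathbb C$ is covered by some pair in $C\times C^*$. Conversely, a member covered by such a pair crosses $\mathbb C$, and so contains $\mathbb C$ by minimality. Hence $\mathcal G_i=\mathcal F^{J\cup K}$, where $K$ is the union of the sets $C\times C^*$ over the cores with colours in $R\setminus\{i\}$. So $\mathcal G_i$ is crossing and the oracle applies to it.

If two members of $\mathcal G_i$ have meeting co-sets, then so do the cores of colour $i$ inside them. These cores coincide by validity, so the two members cross. Therefore $\mathcal G_i^*$ is intersecting, and Theorem 5, applied with all edges reversed, gives the required cover.

Second, no edge covers both a member of $\mathcal G_i$ and a member of $\mathcal G_j$ with $i\ne j$. Otherwise the two members cross, and their intersection lies in $\mathcal F^J$. The intersection has a colour in $R$, which both members inherit, a contradiction. Splitting an optimal fractional cover of $\mathcal F$ among the families $\mathcal G_i$ now gives
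$$\sum_{i\in R}\tau(\mathcal G_i)\le\tau(\mathcal F).$$

Compute the covers of all the $\mathcal G_i$, add the cheapest one to $J$, and remove its colour from $R$. This round costs at most $\tau(\mathcal F)/|R|$ and preserves the invariant. Repeat until $|R|=t$. $\square$

## 3 A logarithmic ratio for $k$-crossing families (Theorem 3)

Put $d=n-k$ and $q=\min\{\lceil d/2\rceil,\,d-1\}$. Then
$$2q-1\le d,\qquad q\le d-1,\qquad q+1>d/2.\tag{1}$$
Call $\mathbb A$ **small** if $|A|\le q$, and **large** otherwise. Two intersecting small bisets have $|A\cup B|\le2q-1$. So by (1), the small members of $\mathcal F$ form a $q$-semi-intersecting family $\mathcal S$. For any $I$, the cores of $\mathcal S^I$ are exactly the small cores of $\mathcal F^I$.

> **Algorithm 1** (with parameter $t\in\{0,1\}$)
> 1. Apply Theorem 5 to $\mathcal S$ to obtain $J_1$.
> 2. Give one common colour to the large cores $\mathbb C$ of $\mathcal F^{J_1}$ with $|C^*|\le d/2$. Give every other core a colour of its own.
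> 3. Apply Theorem 6 to $\mathcal F^{J_1}$ with parameter $t$ to obtain $J_2$.
> 4. Return $J=J_1\cup J_2$.

**Lemma 3** *The colouring in step 2 is valid. It uses at most $\lfloor n/(q+1)\rfloor+1+w$ colours, where $w$ is the number of cores with $|C|,|C^*|>d/2$. Moreover, $w\le4n^2/d^2$.*

*Proof* Suppose that cores $\mathbb C,\mathbb D$ of the common colour have meeting co-sets. Then $|C^*\cup D^*|\le d-1$. The family $(\mathcal F^{J_1})^*$ is $k$-crossing, so it contains $\mathbb C^*\cup\mathbb D^*=(\mathbb C\cap\mathbb D)^*$. Thus $\mathbb C\cap\mathbb D\in\mathcal F^{J_1}$, and $\mathbb C=\mathbb D$ by minimality. This proves validity.

Theorem 5 leaves at most $\lfloor n/(q+1)\rfloor$ small cores. By (1), every large core with a colour of its own is counted by $w$. Finally, distinct cores do not cross, so the sets $C\times C^*$ are pairwise disjoint subsets of $V\times V$. For each core counted by $w$, this set has more than $d^2/4$ elements. $\square$

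Since $n\ge d$, the number $m$ of colours is at most $2n/d+1+4n^2/d^2\le7n^2/d^2$. With $t=0$, Algorithm 1 returns a cover of $\mathcal F$ of cost at most
$$\big(1+H(m)\big)\tau(\mathcal F)\le\Big(2+\ln7+2\ln\frac nd\Big)\tau(\mathcal F)\le\Big(4+2\ln\frac nd\Big)\tau(\mathcal F).$$

If $\hat E$ is undirected, replace each candidate edge by its two orientations, each of the same cost. The LP value $\vec\tau$ of this directed instance is at most $2\tau(\mathcal F)$. Forgetting the orientations in a directed cover gives an undirected cover of no greater cost. This proves Theorem 3.

## 4 Proof of Theorem 4

Here $d\ge2$, so $q=\lceil d/2\rceil$ and $\lfloor n/(q+1)\rfloor=\mu$. The assumption on boundaries gives
$$|A|+|A^*|\le d\qquad\text{for all }\mathbb A\in\mathcal F.\tag{2}$$
Hence $w=0$ in Lemma 3, and we may take $m=\mu+1$.

### 4.1 Directed graphs

With $t=0$, Algorithm 1 covers $\mathcal F$ at cost at most $\big(1+H(\mu+1)\big)\tau(\mathcal F)$.

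### 4.2 Undirected graphs

Run Algorithm 1 with $t=1$ on the directed instance just described. Then
$$c(J)\le\vec\tau+\big(H(\mu+1)-1\big)\vec\tau\le2H(\mu+1)\,\tau(\mathcal F).$$
We claim that the undirected edges underlying $J$ already cover $\mathcal F$. Suppose that they leave $\mathbb A$ uncovered. Since $\mathcal F$ is symmetric, both $\mathbb A$ and $\mathbb A^*$ lie in $\mathcal F^J$. So each contains a core of the one remaining colour. These two cores are distinct, because $A\cap A^*=\emptyset$. Only large cores share a colour, so $|A|+|A^*|\ge2(q+1)>d$. This contradicts (2) and completes the proof of Theorem 4.

## 5 Proof of Theorem 5

> **Algorithm 2**
> 1. Give each edge reduced cost $c_e$. For $i=1,2,\dots$, as long as $e_1,\dots,e_{i-1}$ do not cover $\mathcal S$:
>    - choose a core $\mathbb A_i$ of $\mathcal S^{\{e_1,\dots,e_{i-1}\}}$;
>    - let $e_i=u_iv_i$ be an edge of least reduced cost $y_i$ among those covering $\mathbb A_i$;
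>    - subtract $y_i$ from the reduced cost of every edge covering $\mathbb A_i$.
> 2. Start with $J=\emptyset$ and scan the indices in decreasing order. Add $e_i$ to $J$ unless $J$ already covers $\mathbb A_i$.

The edges $e_i$ are distinct, so there are at most $|\hat E|$ iterations.

Suppose that $\mathbb X\in\mathcal S$ intersects $\mathbb A_i$ and is not covered by $e_1,\dots,e_{i-1}$. Then $\mathbb X\cap\mathbb A_i$ is also a member not covered by these edges. The minimality of $\mathbb A_i$ gives
$$\mathbb A_i\subseteq\mathbb X.\tag{3}$$
In particular,
$$i\le j\ \text{ and }\ A_i\cap A_j\ne\emptyset\quad\Longrightarrow\quad\mathbb A_i\subseteq\mathbb A_j.\tag{4}$$

**Lemma 4** *Each $\mathbb A_i$ is covered by exactly one edge of $J$, and $c(J)\le\tau(\mathcal S)$.*

*Proof* Step 2 ensures that there is at least one such edge. Suppose that $e_j,e_l\in J$ both cover $\mathbb A_i$, with $j<l$. Then $i\le j$ and $u_j\in A_i\cap A_j$, so $\mathbb A_i\subseteq\mathbb A_j$ by (4). Hence $u_l\in A_j\cap A_l$, and (4) gives $\mathbb A_j\subseteq\mathbb A_l$. So $e_l$ covers $\mathbb A_j$, and step 2 would not have added $e_j$.

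The final reduced costs are nonnegative, and they vanish on $J$. Thus every fractional cover $x$ satisfies
$$c(J)=\sum_i y_i\,|\delta_J(\mathbb A_i)|=\sum_i y_i\le\sum_i y_i\sum_{e\in\delta_{\hat E}(\mathbb A_i)}x_e\le\sum_{e\in\hat E}c_ex_e.\qquad\square$$

By (4), any two of the sets $A_i$ are nested or disjoint. Partition $V$ into **blocks**, namely the maximal sets $A_i$ and the singletons outside them. For $X\subseteq V$, let $\overline X$ be the union of the blocks that meet $X$.

**Lemma 5** *Every $\mathbb X\in\mathcal S^J$ satisfies $|\overline X|>q$.*

*Proof* Suppose not, and let $\mathbb X$ be an inclusion-maximal counterexample. Let $e_i$ be the first edge chosen in step 1 that covers $\mathbb X$. Its tail lies in $X\cap A_i$, so $\mathbb A_i\subseteq\mathbb X$ by (3). Since $e_i\notin J$, some $e_j\in J$ with $j>i$ covers $\mathbb A_i$. Hence $u_j\in A_i\subseteq X$, and $\mathbb A_i\subseteq\mathbb A_j$ by (4).

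Put $\mathbb Y=\mathbb X\cup\mathbb A_j$. The set $A_j$ meets $X$ and lies in one block, so $\overline Y=\overline X$. Thus $|Y|\le q$ and $\mathbb Y\in\mathcal S$.

No edge of $J$ covers $\mathbb Y$. Such an edge would have its tail outside $X$, since it does not cover $\mathbb X$. By Fact 1 it would cover $\mathbb A_j$, so it would be $e_j$ by Lemma 4. But $u_j\in X$.

So $\mathbb Y$ is also a counterexample, and maximality gives $\mathbb A_j\subseteq\mathbb X$. Now $u_i\in A_i\subseteq A_j$ and $v_i\in X^*\subseteq A_j^*$. Therefore $e_i$ covers $\mathbb A_j$, contrary to the choice of $\mathbb A_j$ at the later iteration $j$. $\square$

It remains to count the cores of $\mathcal S^J$. Their inner parts are pairwise disjoint, because $\mathcal S^J$ contains the intersection of any two intersecting members. We show that each block meets at most one of them. This is clear for singleton blocks.

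Let a block $A_i$ meet the inner part of a core $\mathbb C$. The biset $\mathbb C\cap\mathbb A_i$ belongs to $\mathcal S$, and its inner part lies in a single block of size at most $q$. By Lemma 5, some edge of $J$ covers it. That edge has its tail in $C$ and does not cover $\mathbb C$. By Fact 1 and Lemma 4, it is the unique edge of $J$ covering $\mathbb A_i$. The tail of this edge thus determines $\mathbb C$.

The sets $\overline C$ are therefore pairwise disjoint, and each has at least $q+1$ nodes by Lemma 5. So there are at most $n/(q+1)$ cores, which proves Theorem 5.
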